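# Trading Visits for Sparsity: Minimax Inference for an Intercept Shift in High-Dimensional Time-Varying Models

Claude

*Autonomous unpublished manuscript*

## Abstract

When visit times depend on covariates, smooth covariate effects can imitate an abrupt change in a baseline trajectory. This article determines the statistical cost of separating the two. We consider $n$ subjects with $m\le n$ visits each, $p\ge N=nm$ centered sub-Gaussian baseline covariates, at most $s$ nonzero slope functions of Hölder smoothness $d>1$, and one intercept jump. Visit densities are bounded above and below, and errors are sub-Gaussian with arbitrary dependence within subjects. Given these class parameters, we construct an honest confidence interval for the jump size, with no minimum-signal condition. Its length is minimax up to constants when $\log^2N\le s\le p^{1/3}$. In that range, for a known jump location, the rate of an oracle who knows all slopes is attainable if and only if

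$$\min(s\log p,\,n)\ \lesssim\ m^{2d}+N^{2d/(4d+1)}.$$

For an unknown location the results hold with $n$ and $s\log p$ divided by $\log N$. The lower bound then also requires $s\log p\le N^{1-\eta}$ or $m\ge N^\eta$ for some fixed $\eta>0$.

## 1 Introduction

Longitudinal cohorts often combine many baseline measurements with follow-up at irregular times. The time-varying coefficient model (Hastie and Tibshirani, 1993; Hoover et al., 1998) describes such data by a population baseline and one effect curve per covariate. A jump in the baseline represents a regime shift shared by all subjects.

Chen and Ran (2026) estimate such shifts jointly with sparse covariate effects. They identify *structural interference*, the confusion of smooth effects with intercept shifts, as a central obstacle. Their oracle theory assumes minimum signal strengths and design incoherence. Their Remark 6 leaves open how to remove selection bias and changepoint localization bias together. Behind that problem is a question that does not depend on the estimator: when can a shift be measured as accurately as if the covariate effects were known, and what is the best accuracy otherwise?

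Existing theory treats parts of this question.

- In sparse linear regression with unknown design, root-$n$ intervals require $s\log p\lesssim\sqrt n$ (Cai and Guo, 2017; see also Javanmard and Montanari, 2018).
- Gregory et al. (2016) give sufficient sparsity conditions for oracle estimation of an additive component.
- Kreiß and Rothe (2021) prove asymptotic normality for a discontinuity at a known location. They assume $s\log p=o(\sqrt{nh})$ at bandwidth $h$, and covariate means that are continuous at the cutoff.
- Klopp and Pensky (2015) and Law and Ritov (2021) study sparse varying coefficients without jumps.
- Without covariates, Cai and Yuan (2011) locate the transition from sparse to dense functional data at $m\asymp n^{1/(2d)}$.

To our knowledge, no earlier result determines how repeated visits change the sparsity that inference requires.

For one shift, smooth slopes and covariate-dependent visits, we obtain the minimax rate as a single formula in $(n,m,s,p,d)$, with no logarithmic gap in the ranges stated in the abstract. For a known location it has three consequences.

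1. With boundedly many visits, the oracle boundary is $s\log p\asymp n^{2d/(4d+1)}$. This is polynomially larger than $n^{d/(2d+1)}$, the square root of the local sample size.
2. Beyond $N^{2d/(4d+1)}$, the oracle rate is recovered exactly when $m\gtrsim\min(s\log p,n)^{1/(2d)}$. The dense-data threshold $n^{1/(2d)}$ is the endpoint at which no sparsity is needed.
3. Without useful sparsity, and for fixed $m\ge2$, the rate exponent is a staircase in $d$. Additional smoothness has no effect on whole intervals of $d$.

Several ingredients have precedents. Law and Ritov (2021) difference nearby visits to remove random effects. Bias-aware linear weights go back to Donoho (1994) and Armstrong and Kolesár (2018). Balancing regression residuals, with inverse propensity weights as a feasibility certificate, follows Athey et al. (2018) and Hirshberg and Wager (2021). Our lower bound hides a sparse direction as in Cai and Guo (2017), and uses different scales for target and nuisance as in Kennedy et al. (2024). The new step is to identify one function of a subject's visit pattern that controls both how well smooth effects can be differenced away and how cheaply they can imitate a jump.

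Section 2 introduces the model and the method, and Section 3 gives the algorithms. Section 4 states the theory, Section 5 works out an example, and Section 6 concludes. Proofs are in Appendix A.

## 2 Methodology

### 2.1 The Time-Varying Coefficient Model with a Shift

Subject $i\le n$ has covariates $x_i\in\mathbb R^p$ and visit times $T_i=(t_{i1},\dots,t_{im})\in[0,1]^m$, which are not listed chronologically. We observe

$$y_{il}=\alpha(t_{il})+\kappa\,1\{t_{il}>\tau\}+\sum_{j=1}^p x_{ij}\beta_j(t_{il})+\varepsilon_{il},\qquad \tau\in[1/4,3/4].\tag{1}$$

The target is $\kappa$. Write $\beta_0=\alpha$ and $x_{i0}=1$. Fix the smoothness $d>1$ and a constant $R\ge2$, which bounds the model quantities in Section 4.1. Put

$$k=\lceil d\rceil,\qquad N=nm,\qquad S=s\log p,\qquad 
\ell=\begin{cases}1,&\tau\text{ known},\\ \log N,&\tau\text{ unknown}.\end{cases}$$

Throughout, $n\ge4$, $1\le m\le n$, $p\ge N$ and $1\le s\le p$.

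### 2.2 An Effective Sample Size

Let

$$L=c_0\min\{m^{-1},(S/N)^{1/(2d+1)}\},\qquad c_0=(4R^2)^{-1}.$$

The two entries are the spacing of one subject's visits and the resolution at which the slopes can be learned.

Let $r_0<r_1<\cdots$ be the ordered absolute values of $m$ independent uniform points on $[-1/2,1/2]$, with $r_a=\infty$ for $a\ge m$. Set $\bar r_a=r_a\wedge L$ and

$$W=\bar r_1\cdots\bar r_{k-1}\,\bar r_k^{\,d-k+1}.\tag{2}$$

The visit nearest the jump carries the signal. The quantity $W$ measures the nuisance left after the next $k$ visits are used to predict that visit.

For $z>0$, let $F_z(w)=1$ if $w\le z$, and $F_z(w)=\min\{1,\ell/(Sw^2)\}$ otherwise. Define

$$J(z)=n\,\mathbb E\big[1\{r_0\le z^{1/d}\wedge L\}\,F_z(W)\big],\qquad 
\rho=\inf\{z>0:z^2J(z)\ge\ell\}.\tag{3}$$

The function $J$ counts the subjects that are effectively informative about a jump of size $z$. It is nondecreasing and at most $n$, so $\rho\ge\sqrt{\ell/n}$. The unknown-location formula is the known-location formula at $(n/\ell,m,S/\ell)$.

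### 2.3 Within-Subject Contrasts

Measure time from a candidate location $u$. A *stencil* of order $q\le k$ is a set of points $t_0$ and $t_a=-r_a$, $1\le a\le q$, in $[-L,L]$ with $2|t_0|\le r_1$ and $2r_a\le r_{a+1}$. Its value of $W$ is (2), with $r_a=L$ for $a>q$. Its *contrast* is

$$Df=f(t_0)-(If)(t_0),$$

where $If$ is the polynomial of degree less than $q$ interpolating $f$ at $t_1,\dots,t_q$. For $q=0$, put $If=0$.

Take $z=2\rho$ and $h=z^{1/d}\wedge L$. Let

$$E_q=\{(b,r_1,\dots,r_q):N^{-3}\le b\le h,\ 2kb\le r_1,\ 2r_a\le r_{a+1}\ (1\le a<q),\ r_q\le L\},$$

with $E_0=[N^{-3},h\wedge L/(2k)]$. For $E\subset E_q$, put $J_E=nm^{q+1}\int_EF_z(W)$.

If $L=c_0/m$ and $m>k$, choose $q=k$. Otherwise choose $q\le\min(k,m-1)$ to maximize $J_{E_q}$. For $w\ge0$, split $E_q$ into four pieces according to whether $b>w$ and whether $W>z$. Let $E(w)$ be a piece with the largest $J_E$.

A subject is *eligible* for $(u,E)$ if its visits in $[u-L,u+L]$ are exactly

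$$u+(\xi b,-r_1,\dots,-r_q),\qquad (b,r)\in E,\quad \xi\in\Xi=\{1,-1,-2,\dots,-k\}.$$

It is a *right* subject if $\xi=1$. Its contrast is denoted by $D_i$.

### 2.4 A Balancing Objective

For $f$ on $[-L,L]$, let $\|f\|_\circ$ be the infimum of the numbers $B$ for which

$$f(t)=\sum_{a<k}e_aL^{d-a}t^a+|t|^d\varphi(t),\qquad |e_a|,\ |\varphi(t)|,\ |t\varphi'(t)|\le B,\tag{4}$$

with $\varphi$ locally Lipschitz away from zero. Let $\|\cdot\|_*$ be the dual norm. For weights on the eligible subjects, consider

$$\min_w\ \Psi(w)=\sqrt\ell\,|w|_2+\Big\|\sum_iw_iD_i\Big\|_*+\sqrt s\max_{1\le j\le p}\Big\|\sum_iw_ix_{ij}D_i\Big\|_*
\quad\text{subject to}\quad\sum_{i\text{ right}}w_i=1.\tag{5}$$

The three terms control the noise, the baseline bias and the slope bias. The visit distribution is never estimated.

## 3 Optimization Algorithm

Split the subjects into two halves. Below, $c_1$ and $z_0$ are small constants and $C_1$ is a large constant, all depending only on $d$, $R$ and the confidence level. If $z>z_0$, return $\hat\kappa=0$.

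**Algorithm 1 (Local Debiased Contrast at $(u,E)$).**

1. *Pilot.* If $L<\min(c_1,c_0/m)$, take the $n_1$ subjects of the first half with exactly one visit in $[u-L,u]$. Regress that response on $x_{ij}\{(t-u)/L\}^a$, $0\le j\le p$, $a<k$. Minimize mean squared error plus $4\lambda$ times the $\ell_1$ norm of the coefficients, with $\lambda=C_1\sqrt{\log p/n_1}$. This gives polynomials $\hat\beta_j$. Otherwise, or if $n_1=0$, set all $\hat\beta_j=0$.
2. *Contrasts.* For each eligible subject of the second half, let $Y_i$ be $D_i$ applied to its pilot residuals.
3. *Weights.* If $W\le z$ on $E$, average $Y_i$ over the right subjects. If $W>z$ on $E$, compute $\sum_i\hat w_iY_i$, where $\hat w$ solves (5). Call the result $\hat\kappa^+(u,E)$, and set it to zero if there is no right subject.

For known $\tau$, the estimator is $\hat\kappa=\hat\kappa^+(\tau,E(0))$. Let $\hat\kappa^-(v,E)$ be minus the output of Algorithm 1 at $1-v$ after the time reversal $t\mapsto1-t$.

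**Algorithm 2 (Unknown Location).**

1. Let $\mathcal G=[1/4,3/4]\cap N^{-2}\mathbb Z$. For $u\le v$ in $\mathcal G$, take $E=E(v-u)$ and set
$$\hat\kappa(u,v)=\hat\kappa(v,u)=\begin{cases}\hat\kappa^+(u,E),&b>v-u\text{ on }E,\\ \hat\kappa^+(u,E)+\hat\kappa^-(v,E),&b\le v-u\text{ on }E.\end{cases}$$
2. Choose $\hat u$ to minimize $\max_v\hat\kappa(u,v)-\min_v\hat\kappa(u,v)$ over $u\in\mathcal G$.
3. Return $\hat\kappa=\hat\kappa(\hat u,\hat u)$.

Each $\hat\kappa(u,v)$ is accurate whenever either argument is the true location. This controls localization bias even when the jump is too small to locate.

On finitely many points, the unit ball of (4) is described by linear constraints. Hence (5) is a second-order cone program of size polynomial in $(N,p)$, and at most $O(N^4)$ such programs are solved.

## 4 Theoretical Analysis

### 4.1 Assumptions

Let $\|f\|_d=\max_{a<k}\|f^{(a)}\|_\infty+\sup_{t\ne t'}|f^{(k-1)}(t)-f^{(k-1)}(t')|/|t-t'|^{d-k+1}$. Let $\mathcal P$ be the class of laws of $n$ independent, identically distributed subjects that satisfy (1) and the following conditions.

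**Assumption 1 (Error Distribution).** For all $l$ and all real $t$, $\mathbb E(e^{t\varepsilon_{il}}\mid x_i,T_i)\le e^{R^2t^2/2}$. Dependence within a subject is unrestricted.

**Assumption 2 (Smoothness and Sparsity).** We have $|\kappa|\le R$ and $\sum_{j=0}^p\|\beta_j\|_d^2\le R^2$. At most $s$ slopes are nonzero.

**Assumption 3 (Covariates).** We have $\mathbb Ex_i=0$, $\operatorname{Cov}(x_i)\succeq R^{-2}I$, and $\mathbb Ee^{v\cdot x_i}\le e^{R^2|v|_2^2/2}$ for all $v$.

**Assumption 4 (Visit Overlap).** Given $x_i$, any $k+2$ or fewer of the visit times have a joint density between $1/R$ and $R$.

Centering makes the intercept the population mean trajectory. Assumption 4 holds, for example, when visits are independent given $x_i$ and a frailty, with densities bounded above and below.

### 4.2 Non-Asymptotic Analysis

**Theorem 1 (Honest Inference).** For every $\delta\in(0,1)$, the constants in Section 3 can be chosen so that

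$$\sup_{P\in\mathcal P}P(|\hat\kappa-\kappa|>C\rho)\le\delta,\qquad C=C(d,R,\delta).$$

This holds for both known and unknown $\tau$. Thus $\hat\kappa\pm C\rho$ is an honest confidence interval.

**Theorem 2 (Minimax Lower Bound).** Suppose $\log^2N\le s\le p^{1/3}$. If $\tau$ is unknown, suppose also that $S\le N^{1-\eta}$ or $m\ge N^\eta$, for a fixed $\eta>0$. For every $\delta\in(0,1)$ there are $c>0$ and $n_0$, depending only on $(d,R,\delta,\eta)$, with the following property. For $n\ge n_0$, some $P_0\in\mathcal P$ with $\kappa=0$ is within total variation distance $\delta$ of a mixture of laws in $\mathcal P$ with $\kappa=c(\rho\wedge1)$.

Under these conditions, every interval with coverage $1-\delta$ on $\mathcal P$ has length at least $c(\rho\wedge1)$ with $P_0$-probability at least $1-3\delta$. The two theorems therefore identify $\rho\wedge1$ as the minimax order of the estimation error, the interval length and the detectable jump size.

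### 4.3 Asymptotic Oracle Property

Let

$$\rho_0=(\ell/N)^{d/(2d+1)}+(\ell/n)^{1/2}.$$

**Theorem 3 (Oracle Boundary).** The minimax rate when all slopes are known is $\rho_0$. Along any sequence with $n\to\infty$, we have $\rho=O(\rho_0)$ if and only if

$$\min(s\log p,n)=O\big(\ell m^{2d}+\ell(N/\ell)^{2d/(4d+1)}\big).\tag{6}$$

Hence (6) is sufficient for attaining the oracle rate on $\mathcal P$. Under the conditions of Theorem 2 it is also necessary, for all procedures.

The next result describes the regime in which sparsity no longer helps.

**Theorem 4 (Smoothness Staircase).** Let $\tau$ be known, $m\ge2$, $S\ge n\ge m^{2d}$ and $d\ne k-1/k$. Then

$$\rho\asymp(n^\theta m^d)^{-1/(2\theta+1)},\qquad \theta=\max_{1\le a\le m-1}\frac{\min(a,d)}{a+1}.$$

For $m>k$, the exponent $\theta$ equals $(k-1)/k$ throughout $k-1<d<k-1/k$. For $p\ge n^3$, Theorem 2 applies to the subclass $s=n$, so this is also the minimax rate with no sparsity constraint.

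**Remark 1 (Source of the Interference).** If $T_i$ is independent of $x_i$, the covariate term can be absorbed into the error, and the oracle rate holds for every $s$. The loss in Theorem 2 is caused by covariate-dependent visits. It occurs even though the covariates in the construction are independent standard Gaussians.

**Remark 2 (Several Outcomes).** For a fixed number of outcomes, Theorem 1 applies to each one. Theorem 2 persists when dependence across outcomes is unrestricted, since the outcomes may be copies of one another.

## 5 A Worked Example

**Proposition 1 (Four Phases).** Let $d=2$, let $\tau$ be known and $m$ fixed, and let $S\asymp n^\nu$ with $0<\nu<1$. Then $\rho=n^{-e+o(1)}$, where $e$ is as follows.

| Range of $\nu$ | $m=1$ | $m=2$ | $m\ge3$ |
|---|---|---|---|
| $(0,4/9]$ | $2/5$ | $2/5$ | $2/5$ |
| $[4/9,37/62]$ | $18(1-\nu)/25$ | $18(1-\nu)/25$ | $18(1-\nu)/25$ |
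| $[37/62,9/14]$ | $18(1-\nu)/25$ | $(7-2\nu)/20$ | $(7-2\nu)/20$ |
| $[9/14,1)$ | $18(1-\nu)/25$ | $(7-2\nu)/20$ | $2/7$ |

As $\nu\to1$, the exponent tends to $0$ with one visit, to $1/4$ with two, and to $2/7$ with three or more. When $m$ grows, the term $m^4$ dominates (6) once $m$ exceeds $n^{1/8}$. At $m\asymp n^{1/4}$ the sparsity requirement disappears.

## 6 Conclusion

For one intercept shift with smooth sparse slopes, the cost of structural interference is given by the effective sample size (3). In the range of Theorem 2, within-subject differencing combined with covariate balancing is minimax, and (6) describes exactly how visits can replace sparsity.

This answers the inferential question behind Remark 6 of Chen and Ran (2026) in the single-shift setting, with a different estimator from theirs. The intervals require $(d,R,s)$, and their constants are not optimized. We do not prove a limit distribution, and we do not treat jumps in the slopes.

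## Appendix A: Proof of Theoretical Results

### Preliminary Results

Until the end of the proof of Theorem 1, $z=2\rho\le z_0$ and $F=F_z$. The case $z>z_0$ is immediate from $|\kappa|\le R$. Since $\rho\ge n^{-1/2}$, a small $z_0$ forces $n$ to be large.

A bound holds *typically* if, for any fixed $A$, its failure probability can be made at most $e^{-A\ell}$ by choosing constants that depend only on $(d,R,A)$. The constant $z_0$ is chosen last.

We use two published results.

**(RE)** Let $Z$ have $n_1\ge C\log p$ independent, identically distributed rows of dimension $O(p)$. Suppose the rows have bounded sub-Gaussian norm and a second-moment matrix bounded below. With probability at least $1-Ce^{-cn_1}$,
$$n_1^{-1}|Zv|_2^2\ge c|v|_2^2-C(\log p/n_1)|v|_1^2\quad\text{for all }v$$
(Loh and Wainwright, 2012; Rudelson and Zhou, 2013). Centering is unnecessary, because multiplying rows by random signs preserves $Z^\top Z$.

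**(YB)** Let $X_i$ be independent centered elements of a separable Banach space, with $\sum_i\mathbb E\|X_i\|^a\le a!B^2H^{a-2}$ for all integers $a\ge2$. With probability at least $1-e^{-t}$,
$$\Big\|\sum_iX_i\Big\|\le\mathbb E\Big\|\sum_iX_i\Big\|+C(B\sqrt t+Ht)$$
(Yurinskii, 1976; Pinelis and Sakhanenko, 1986).

Fix an interval of length at most $2L$ and $q\le\min(k,m-1)$. Let $\pi(\cdot\mid x)$ be the density for the visits in that interval to be exactly $q+1$ specified points. For each assignment of labels, Assumption 4 gives the upper bound $R$. A union bound over the other visits gives the lower bound $1/R-2mLR\ge1/(2R)$. Thus

$$\pi(\cdot\mid x)\asymp m^{q+1}.\tag{7}$$

In particular, conditioning on such a pattern changes the law of $x$ by a density bounded above and below.

**Lemma 1 (Contrast Bounds).** For a stencil, write $Df=\sum_{a=0}^qg_af(t_a)$. Then $|g_a|\lesssim1$, $|g_a||t_a|^d\lesssim W$ and $\|D\|_*\lesssim W$.

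*Proof.* We have $g_0=1$ and $|t_0|^d\le W$. For $a\ge1$, Lagrange's formula and the separation of the points give $|g_a|\lesssim r_1\cdots r_{a-1}/r_a^{a-1}\le1$. Hence $|g_a|r_a^d\lesssim r_1\cdots r_{a-1}r_a^{d-a+1}\le W$.

The contrast annihilates $t^a$ for $a<q$. For $q\le a<k$, the interpolation remainder formula gives $|D(L^{d-a}t^a)|\lesssim L^{d-q}r_1\cdots r_q=W$. Now use (4). ∎

**Lemma 2 (Separated Stencils Suffice).** For every $w\ge0$, $J_{E(w)}\gtrsim\ell/z^2$.

*Proof.* Let $I_q=m^{q+1}\int F(W)$, where the integral is over $0<r_0<\dots<r_q<L$ with $r_0\le h$, and $r_a=L$ for $a>q$. Split (3) according to the number of $r_0,\dots,r_k$ below $L$. This gives
$$\ell/z^2\le J(z)\lesssim n\sum_{q\le\min(k,m-1)}I_q.$$

The function $F$ is nonincreasing. If $L=c_0/m$ and $m>k$, halve all coordinates and append $k-q$ ordered points in $(L/2,L)$. This decreases $W$, so $I_k\gtrsim(mL)^{k-q}I_q\gtrsim I_q$.

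The map $r_a\mapsto(2k)^{a-q-1}r_a$ also decreases $W$ and has constant Jacobian. With $b$ the image of $r_0$, it maps into $E_q$ apart from the restriction $b\ge N^{-3}$. That restriction removes at most $N^{-2}$ from $J_{E_q}$. The final split loses a factor of at most four. ∎

**Lemma 3 (Pilot Error).** Suppose $\tau\ge u$, and put $\Delta_j=(\beta_j-\hat\beta_j)(u+\cdot)$. After changing the $\Delta_j$, if necessary, by polynomials that every $D_i$ annihilates, typically

$$\sum_{j=0}^p\|\Delta_j\|_\circ^2\lesssim1,\qquad\sum_{j=0}^p\|\Delta_j\|_\circ\lesssim\sqrt s.\tag{8}$$

*Proof.* The remainder of the degree $k-1$ Taylor expansion of $\beta_j$ at $u$ is $O(\|\beta_j\|_d|t|^d)$. Since $d>1$, its derivative is $O(\|\beta_j\|_d|t|^{d-1})$. Its $\circ$-norm is therefore $O(\|\beta_j\|_d)$.

If $L\ge c_1$, the Taylor polynomial obeys the same bound, and (8) follows. If $L=c_0/m<c_1$, then $m>k$ and $q=k$, so the Taylor polynomial is annihilated and (8) follows again.

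In the remaining case, (7) shows that typically $n_1\asymp NL\asymp SL^{-2d}$. Thus $\lambda\sqrt s\asymp L^d$, and $n_1/\log p$ is large when $c_1$ is small. For a selected subject, $(x,t)$ has density bounded above and below relative to the product of the covariate law and the uniform law. So (RE) applies to the feature matrix $Z$.

The responses are $Z\vartheta+v+\varepsilon$. Here the scaled Taylor coefficients $\vartheta$ have a support $\mathcal A$ of size at most $k(s+1)$, and the entries of $v$ have sub-Gaussian norm $O(L^d)$. Typically $|v|_2^2/n_1\lesssim L^{2d}$, the squared column norms of $Z$ are $O(n_1)$, and $|Z^\top\varepsilon|_\infty\le n_1\lambda$. For $e=\hat\vartheta-\vartheta$, optimality gives

$$\frac{|Ze|_2^2}{2n_1}+2\lambda|e|_1\le\frac{2|v|_2^2}{n_1}+8\lambda|e_{\mathcal A}|_1\lesssim L^{2d}+L^d|e|_2.$$

By (RE), $|e|_2^2\lesssim L^{2d}+L^d|e|_2+L^{2d}|e|_2^2$. For small $c_1$ this yields $|e|_2\lesssim L^d$, and then $|e|_1\lesssim\sqrt sL^d$. Together with the Taylor remainder bound, these give (8). ∎

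**Lemma 4 (Accuracy of Algorithm 1).** Let $E=E(w)$ and $\tau\ge u$. Suppose $1\{u+b>\tau\}$ has a constant value $\iota$ on $E$. Then typically $|\hat\kappa^+(u,E)-\iota\kappa|\lesssim z$.

*Proof.* Condition on a pilot satisfying (8). We have

$$Y_i=\iota\kappa\,1\{i\text{ right}\}+\sum_{j=0}^px_{ij}D_i\Delta_j+e_i.\tag{9}$$

By Lemma 1 and Hölder's inequality, the $e_i$ are independent, centered and uniformly sub-Gaussian given the design.

*Step 1: The case $W\le z$.* The number $Q$ of right subjects is binomial with mean of order $J_E$. By Lemma 2, typically $Q\gtrsim\ell/z^2$. Given the patterns in the window, the middle term of (9) has sub-Gaussian norm $O(z)$, by (7), (8) and Lemma 1. The average therefore typically has error $O(z+\sqrt{\ell/Q})=O(z)$.

*Step 2: Reduction in the case $W>z$.* The weights $\hat w$ depend only on the design. By (8) and (9), the error is typically $O(\Psi(\hat w))$. It suffices to exhibit feasible weights with $\Psi\lesssim z$.

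Choose constants $K_\xi$ with $K_1=1$ and $\sum_{\xi\in\Xi}K_\xi\xi^a=0$ for $0\le a<k$. Let $n_2$ be the size of the second half. Give an eligible subject with stencil $(t_0,-r)$ the weight

$$w_i^\circ=\frac{F(W)\sum_\xi K_\xi|\xi|^{-1}1\{(t_0/\xi,r)\in E\}}{n_2\,\pi(t_0,-r\mid x_i)\int_EF(W)},$$

and give other subjects weight zero. A change of variables shows that, for bounded $G$,

$$\sum_i\mathbb E[w_i^\circ x_{ij}G(t_0,r)]=\mathbb E[x_{1j}]\,\frac{\int_EF(W)\sum_\xi K_\xi G(\xi b,r)}{\int_EF(W)}.\tag{10}$$

In the same way, and by (7),

$$\sum_i\mathbb E\big[|w_i^\circ||x_{ij}|^a\big]\lesssim\mathbb E|x_{1j}|^a,\qquad|w_i^\circ|\lesssim\frac{F(W)}{J_E}\lesssim\frac{z^2F(W)}\ell.\tag{11}$$

The sum of the right weights has mean one. By Bernstein's inequality, it is typically at least $1/2$, and $|w^\circ|_1\lesssim1$. Then (11) gives $\sqrt\ell|w^\circ|_2\lesssim z$.

*Step 3: Balance.* Fix $j$ and put $X_i=w_i^\circ x_{ij}D_i$. If $j\ge1$, then $\sum_i\mathbb EX_i=0$ by (10). If $j=0$, the $K_\xi$ annihilate both $If$ and the polynomial part of (4), so $\|\sum_i\mathbb EX_i\|_*\lesssim h^d\le z$.

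On $E$ we have $F(W)W^2\le\ell/S$ and $F(W)W\le\ell/(Sz)$. Lemma 1 and (11) give

$$\sum_i\mathbb E\|X_i\|_*^a\le C^aa!\,(z^2/S)(z/S)^{a-2},\qquad a\ge2.\tag{12}$$

We next bound $\mathbb E\|\sum_i(X_i-\mathbb EX_i)\|_*$. The polynomial part of (4) contributes $k$ scalar sums, each with standard deviation $O(z/\sqrt S)$.

For each stencil position $a\le q$, the remainder contributes the centered version of $\sum_iU_i\varphi(t_{i,a})$, where $U_i=w_i^\circ x_{ij}g_{i,a}|t_{i,a}|^d$. As in (12), $\sum_i\mathbb EU_i^2\lesssim z^2/S$. Partition $\{N^{-3}\le|t|\le L\}$ into $O(\log N)$ dyadic intervals $I$. Let $Z_I(t)$ be the centered version of $\sum_iU_i1\{t_{i,a}\in I,\ t_{i,a}\ge t\}$. Uniformly over the unit ball, the contribution of $I$ is at most

$$|Z_I(\inf I)|+\int_I|Z_I(t)|\frac{dt}{|t|}.$$

This has expectation at most $2(\sum_i\mathbb E[U_i^21\{t_{i,a}\in I\}])^{1/2}$. By Cauchy–Schwarz over $I$, the expected norm is $O(z\sqrt{\log N/S})$, which is $O(z/\sqrt s)$ because $p\ge N$.

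The unit ball restricted to $\{N^{-3}\le|t|\le L\}$ is relatively compact in the uniform norm, so the $X_i$ lie in a separable space. Apply (YB) with (12) and $t\asymp\log p$, and take a union bound over $j$. Typically every centered sum has norm $O(z/\sqrt s)$. Thus $\Psi(w^\circ)\lesssim z$. Dividing $w^\circ$ by the sum of its right weights makes it feasible. ∎

### Proof of Theorem 1 (Honest Inference)

For known $\tau$, apply Lemma 4 with $u=\tau$.

For unknown $\tau$, moving $\tau$ to the nearest point of $\mathcal G$ changes the data with probability at most $R/N$. We may therefore assume $\tau\in\mathcal G$. Time reversal gives a model with jump $-\kappa$ and smooth baseline $\alpha(1-t)+\kappa$, to which Lemma 4 also applies.

Let $u\le v$ and $\tau\in\{u,v\}$. If $b>v-u$ on $E$, then $\hat\kappa^+(u,E)$ estimates $\kappa$. If $b\le v-u$ on $E$, the term anchored at $\tau$ estimates $\kappa$ and the other estimates zero. Since $|\mathcal G|\le N^2$ and $\ell=\log N$, typically

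$$\max_{v\in\mathcal G}|\hat\kappa(\tau,v)-\kappa|\le Cz.$$

The oscillation of $\hat\kappa(\hat u,\cdot)$ is then at most $2Cz$. By symmetry,

$$|\hat\kappa-\kappa|\le|\hat\kappa(\hat u,\hat u)-\hat\kappa(\hat u,\tau)|+|\hat\kappa(\tau,\hat u)-\kappa|\le3Cz.\qquad∎$$

### Proof of Theorem 2 (Minimax Lower Bound)

Now put $z=(\rho\wedge1)/2$ and $h=z^{1/d}$. Then $z\ge n^{-1/2}/2$ and

$$z^2J(z)<\ell.\tag{13}$$

Let $\gamma>0$ be a small constant and $\kappa=\gamma^2z$. Implied constants do not depend on $\gamma$. Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals one on $[-1/2,1/2]$ and vanishes outside $(-1,1)$. Put

$$g(t)=\kappa\,\chi(4t/h)\,1\{t>0\}.$$

Then $\|g-\kappa1\{\cdot>0\}\|_d\lesssim\gamma^2$. So $g(\cdot-u)$ is an admissible intercept with jump $\kappa$ at $u$. Under every hypothesis below, $x\sim N(0,I_p)$.

**1. The case $z\ge L^d$.** Here $F_z(W)=1$ and $J(z)\asymp NL$. If $L<c_0/m$, then $z^2J(z)\gtrsim NL^{2d+1}\asymp S\ge\ell\log^2N$, which contradicts (13) for large $n$. Hence $L=c_0/m$ and $nz^2\lesssim\ell$.

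Take the single location $\tau$ if it is known. Otherwise take $M\asymp1/h\ge N^c$ locations spaced $h$ apart. Use zero slopes, independent uniform visits, and errors $\sum_{u'}\xi_{iu'}g(t_{il}-u')/\kappa$, where the $\xi_{iu'}$ are independent standard Gaussians.

Adding the intercept $g(\cdot-u)$ amounts to shifting each $\xi_{iu}$ by $\kappa$. The uniform mixture over $u$ has $\chi^2$-divergence at most $(e^{n\kappa^2}-1)/M$ from the null. This is small because $n\kappa^2\lesssim\gamma^4\ell$.

From now on $z<L^d$.

**2. Masking the jump at a subject's visits.** Let $f$ be the vector of the $O(\log N)$ functions

$$f_{\varrho,a}(t)=\gamma\varrho^d(t/\varrho)^a\chi(t/\varrho),\qquad 0\le a<k,\quad\varrho\in\{L,L/2,L/4,\dots\}\cap[h/2,L].$$

**Lemma 5 (Masking).**

(i) We have $|f(t)|_1\lesssim\gamma L^d1\{|t|<L\}$, and $\|\sigma\cdot f\|_d\lesssim\gamma$ for every sign vector $\sigma$.

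(ii) Let $t_0,\dots,t_{m-1}$ have absolute values $0<r_0<r_1<\cdots$, with $r_0\le h$ and $W>z$. There is a vector $\mu$, measurable in these points, such that $|\mu|_1\lesssim\gamma z/W$ and $g+\mu\cdot f$ vanishes at every $t_a$.

*Proof.* (i) Derivatives of order less than $k$ are bounded by geometric sums. The $k$th derivative of $f_{\varrho,a}$ vanishes unless $\varrho/2\le|t|\le\varrho$. Thus $|(\sigma\cdot f)^{(k)}(t)|\lesssim\gamma|t|^{d-k}$, and integration gives the Hölder bound.

(ii) We first show, for any points ordered by absolute value and any $a<k$, that the divided differences satisfy

$$|g[t_0,\dots,t_a]|\lesssim\kappa/(r_1\cdots r_a).\tag{14}$$

This is clear for $a=0$. If the points have diameter at most $r_a/2$, their convex hull stays at distance at least $r_a/2$ from zero. Then (14) follows from $|g^{(a)}(t)|\lesssim\kappa|t|^{-a}$.

Otherwise, apply the divided-difference recursion to two points more than $r_a/2$ apart. Deleting a point cannot decrease any of the first $a$ ordered absolute values, so induction gives (14).

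Choose the scale $\varrho$ with $\varrho\le\bar r_k<2\varrho$. Since $\bar r_k^d\ge W>z$, we have $\varrho>h/2$. Let $t_0,\dots,t_q$ be the points with absolute value below $\bar r_k$. Then $q<k$ and $W\asymp r_1\cdots r_q\varrho^{d-q}$.

Let $P$ interpolate $g$ at these points. By Newton's formula and (14), its coefficients in powers of $t/\varrho$ are $O(\kappa\varrho^q/(r_1\cdots r_q))=O(\kappa\varrho^d/W)$.

Since $\chi(t/\varrho)=1$ on the support of $g$, the function $P(t)\chi(t/\varrho)$ equals $g$ at $t_0,\dots,t_q$. Both vanish at all the other points. Define $\mu$ by $\mu\cdot f=-P\,\chi(\cdot/\varrho)$, using only the scale $\varrho$. ∎

Let $\mathcal U=\{\tau\}$ if the location is known. Otherwise let $\mathcal U$ be a $2L$-spaced grid in $[1/4,3/4]$, whose size is $M\gtrsim N^{\eta/(2d+1)}$.

For $u\in\mathcal U$, compute $r_a$ and $W$ from $T-u$. Call $T$ *masked at $u$* if $r_0\le h$ and $W>\max(z,\sqrt{\ell/S})$. Define $\mu_u(T)$ as follows.

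- If $T$ is masked, use Lemma 5.
- If $T$ has no visit in $(u-L,u+L)$, use the constant vector that makes $\int\mu_u(T)\,dT=0$.
- Otherwise, set $\mu_u(T)=0$.

Under uniform $T$, the second event has probability at least $1/2$, and the truncated distances have the law used in (3). On masked patterns, $F_z(W)=\ell/(SW^2)$. Lemma 5, Jensen's inequality and (13) now give

$$|\mu_u|_1\lesssim\gamma,\qquad n\int|\mu_u|_1^2\,dT\lesssim\gamma^2z^2(S/\ell)J(z)\le\gamma^2S.\tag{15}$$

**3. The hypotheses.** Let $s'\in(s/2,s]$ be a power of two. For large $n$, $s'\ge\dim f$. Take $\dim f$ columns of a Hadamard matrix of order $s'$, and call the resulting rows $\sigma_1,\dots,\sigma_{s'}$.

Fix $s'$ disjoint blocks of $\lfloor p/s'\rfloor$ coordinates. Form a random $p\times\dim f$ matrix $\Theta$ by placing $\sigma_a/\sqrt{s'}$ in an independently and uniformly chosen row of block $a$, with all other rows zero. Then $\Theta^\top\Theta=I$.

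Let $\psi(\zeta)=\sqrt e\sin\zeta$, applied coordinatewise. For standard Gaussian $\zeta$, we have $\mathbb E\psi(\zeta)=0$ and $\mathbb E\zeta\psi(\zeta)^\top=I$. So the law with density $1+\mu\cdot\psi$ relative to the standard Gaussian has mean $\mu$. Call this law $H_\mu$.

Under $P_{u,\Theta}$, generate a subject as follows. Put $\zeta=\Theta^\top x$. Given $x$, draw $T$ with density $1+\mu_u(T)\cdot\psi(\zeta)$. Given $(x,T)$, independently draw $\zeta_{u'}\sim H_{\mu_{u'}(T)}$ and $e_l\sim N(0,1)$. Set

$$y_l=g(t_l-u)+f(t_l-u)\cdot\zeta+\sum_{u'\ne u}f(t_l-u')\cdot\{\zeta_{u'}-\mu_{u'}(T)\}+e_l.\tag{16}$$

These laws satisfy Assumptions 1–4 for small $\gamma$:

- The slopes $\Theta f(\cdot-u)$ are $s$-sparse, and $\sum_j\|\beta_j\|_d^2\lesssim\gamma^2$ by Lemma 5.
- The visit density integrates to one and lies in $[1/2,3/2]$.
- The last two terms of (16) form the error. It is conditionally centered, with variance proxy at most $1+C\gamma^2$.

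Under $P_0$, let $T$ be uniform and independent of $x$, and let $y_l$ be the last two terms of (16), with the sum taken over all $u'\in\mathcal U$. This law is admissible, with $\kappa=0$ and all $\beta_j=0$.

Let $Q_u$ be the product of the $x$-marginal and the $(T,y)$-marginal of $P_{u,\Theta}$. It does not depend on $\Theta$. We compare $\mathbb E_\Theta P_{u,\Theta}^n$ with $Q_u^n$, and then the average of the $Q_u^n$ with $P_0^n$.

**4. The sparse directions cannot be detected.** Write $dP_{u,\Theta}/dQ_u=\mathcal L(\Theta^\top x;T,y)$. For fixed $(T,y)$, the function $\mathcal L$ has Gaussian mean one. Put

$$\Lambda=\max_\sigma\mathbb E_{Q_u}(\sigma\cdot\nabla\mathcal L)^2,$$

where the maximum is over sign vectors. We claim that $n\Lambda\lesssim\gamma^2S$.

Let $B$ have rows $f(t_l-u)$ for the visits in $(u-L,u+L)$, and let $v$ collect the corresponding values $y_l-g(t_l-u)$. Given $T$, the other responses are independent of $(\zeta,v)$. With $\phi$ the standard Gaussian density, we thus have $\mathcal L=G/\bar G$, where

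$$G=\{1+\mu_u\cdot\psi(\zeta)\}\,\phi(v-B\zeta),\qquad\bar G=\mathbb E_\zeta G.$$

Since $\|B\|_F^2\lesssim\gamma^2mL^{2d}\le\gamma^2$, Jensen's inequality gives $\bar G\ge\phi(v)/3$. Also

$$|\sigma\cdot\nabla G|\lesssim\phi(v-B\zeta)\{|\mu_u|_1+|(B\sigma)\cdot(v-B\zeta)|\},\qquad\frac{\phi(v-B\zeta)^2}{\phi(v)}=e^{|B\zeta|_2^2}\phi(v-2B\zeta).$$

Integrating over $v$ and then over $\zeta$ yields

$$\mathbb E_{Q_u}(\sigma\cdot\nabla\mathcal L)^2\lesssim\int\mathbb E_\zeta\Big[e^{|B\zeta|_2^2}\big\{|\mu_u|_1^2+|B\sigma|_2^2(1+|B\zeta|_2^2)\big\}\Big]dT\lesssim\int\big(|\mu_u|_1^2+|B\sigma|_2^2\big)\,dT.$$

By Lemma 5, $n\int|B\sigma|_2^2\,dT\lesssim\gamma^2NL^{2d+1}\le\gamma^2S$. With (15), this proves the claim.

For independent $\Theta$ and $\Theta'$, let $O$ be the set of blocks in which they use the same row. Then

$$\Gamma=\Theta^\top\Theta'=\frac1{s'}\sum_{a\in O}\sigma_a\sigma_a^\top,\qquad0\preceq\Gamma\preceq I.$$

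Expand $\mathcal L$ in normalized Hermite polynomials in an eigenbasis of $\Gamma$, with eigenvalues $\Gamma_a$. In $\mathbb E_x[\mathcal L(\Theta^\top x)\mathcal L(\Theta'^\top x)]$, the squared coefficient with multi-index $\mathbf i\ne0$ has weight $\prod_a\Gamma_a^{i_a}\le\sum_ai_a\Gamma_a$. The right side is its weight in $\mathbb E_x[\nabla\mathcal L^\top\Gamma\nabla\mathcal L]$. Hence

$$\mathbb E_{Q_u}[\mathcal L(\Theta^\top x)\mathcal L(\Theta'^\top x)]\le1+\Lambda|O|/s'.$$

The variable $|O|$ is binomial with mean at most $2s^2/p\le2p^{-1/3}$. For small $\gamma$, $e^{n\Lambda/s'}\le p^{1/6}$. Therefore

$$1+\chi^2(\mathbb E_\Theta P_{u,\Theta}^n,Q_u^n)\le\mathbb Ee^{n\Lambda|O|/s'}\le\exp(2p^{-1/6}).\tag{17}$$

**5. The unmasked subjects carry too little information.** Under $Q_u$, $T$ is uniform, and the latent $\zeta$ generating $y$ has conditional law $H_{\mu_u(T)}$. So $Q_u$ is obtained from $P_0$ by adding to $y_l$ the amount

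$$g(t_l-u)+\mu_u(T)\cdot f(t_l-u)=g(t_l-u)\,1\{T\text{ is not masked at }u\}.$$

When this shift is nonzero, $\mu_u(T)=0$, and the responses in the window are conditionally Gaussian with covariance $I+BB^\top$. Different windows are independent given the visit times. Conditionally on all visit times, the ratios $dQ_u^n/dP_0^n$ are therefore independent, with mean one and second moment at most $e^{V_u}$, where

$$V_u=\sum_i1\{T_i\text{ is not masked at }u\}\sum_lg(t_{il}-u)^2.$$

An unmasked pattern with $r_0\le h$ has $F_z(W)=1$. Given $r_0,\dots,r_k$, the expected number of visits within $h$ of $u$ is at most $k+1+4mh\lesssim1$. Thus $\mathbb EV_u\lesssim\kappa^2J(z)\le\gamma^4\ell$, by (13).

Replace the conditional law under $Q_u^n$ by that under $P_0^n$ on the event $\{V_u>\gamma\ell\}$. By Markov's inequality, this costs $O(\gamma^3)$ in total variation. The modified mixture has $\chi^2$-divergence at most $(e^{\gamma\ell}-1)/M$ from $P_0^n$. Combining this with (17),

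$$\operatorname{TV}\Big(\frac1M\sum_u\mathbb E_\Theta P_{u,\Theta}^n,\ P_0^n\Big)\lesssim p^{-1/12}+\gamma^3+\sqrt{(e^{\gamma\ell}-1)/M}.$$

For both known and unknown locations, this is at most $\delta$ when $\gamma$ is small and $n$ is large. ∎

### Proof of Theorem 3 (Oracle Boundary)

Replacing $(n,S)$ by $(n/\ell,S/\ell)$, we may take $\ell=1$ and $S\ge1$. We have

$$SL^{2d}\asymp\min\Big\{Sm^{-2d},\ \big(SN^{-2d/(4d+1)}\big)^{(4d+1)/(2d+1)}\Big\}.$$

Also $nN^{-2d/(4d+1)}\to\infty$, because $m\le n$. So (6) is equivalent to $\min\{SL^{2d},nm^{-2d}\}=O(1)$.

*Sufficiency.* Let $z=C\rho_0$. If $SL^{2d}=O(1)$, then $F_z(W)\gtrsim1$. If $n=O(m^{2d})$, then $W\le L^d\le z$ for large $C$, so $F_z(W)=1$. In either case $J(z)\gtrsim N(z^{1/d}\wedge L)$. Since $NL\gtrsim\min\{n,N^{2d/(2d+1)}\}\ge\rho_0^{-2}$, we get $z^2J(z)\ge1$ for large $C$.

*Necessity.* Pass to a subsequence on which $SL^{2d}\to\infty$ and $nm^{-2d}\to\infty$. Then $\rho_0\asymp N^{-d/(2d+1)}=o(L^d)$. Fix $C>0$ and $w\in(0,1)$, and put $z=C\rho_0$ and $h=z^{1/d}$.

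A union bound over pairs of visits gives $\mathbb P(r_0\le h,r_1\le wL)\le wmh$. On $\{r_1>wL\}$ we have $W\ge(wL)^d>z$ eventually, so $F_z(W)\to0$ uniformly. Hence $J(z)\le Nh\{w+o(1)\}$. Since $z^2Nh=O(1)$ and $w$ is arbitrary, $z^2J(z)\to0$. As $C$ is arbitrary, $\rho/\rho_0\to\infty$.

*The oracle benchmark.* Return to general $\ell$. If the slopes are known, subtract them and apply Theorem 1 with $s=1$ and $N$ of the covariates. Condition (6) holds, so the rate $\rho_0$ is attained.

Conversely, the construction in Part 1 of the preceding proof has zero slopes and gives the lower bound $\sqrt{\ell/n}$. For the other term, take $z=(\ell/N)^{d/(2d+1)}$, zero slopes, uniform visits and independent standard Gaussian errors. Use the intercepts $g(\cdot-u)$, with $u=\tau$ or with $u$ on an $h$-spaced grid. The argument of Part 5 applies with no masking, because $\mathbb EV_u\lesssim\kappa^2Nh=\gamma^4\ell$. ∎

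### Proof of Theorem 4 (Smoothness Staircase)

Since $S\ge n$, we have $L=c_0/m$. For $z\ge L^d$, $J(z)\asymp n$. For $z<L^d$, the event $W\le z$ implies $r_0\le z^{1/d}$, and

$$0\le z^2J(z)-nz^2\,\mathbb P(W\le z)\le(n/S)\,\mathbb P(r_0\le L)\le1/8.$$

Put $\theta_a=\min(a,d)/(a+1)$. Given that exactly $M+1$ points lie in $[-L,L]$, their ordered absolute values can be represented as $r_a/L=\prod_{i=a}^MU_i^{1/(i+1)}$, with independent uniform $U_i$. Thus $W/L^d=\prod_{a=1}^MU_a^{\theta_a}$.

Because $d\ne k-1/k$, the maximum $\theta$ is attained at a unique index $a_*\le k$. Let $0<w<1$. Insert the factor $U_{a_*}^\theta$ if it is absent, and integrate over $U_{a_*}$ first. This gives

$$\mathbb P(W\le wL^d\mid M)\le w^{1/\theta}\prod_{a\le M,\ a\ne a_*}(1-\theta_a/\theta)^{-1}\le C^Mw^{1/\theta}.$$

For $M=a_*$, the conditional probability is at least $w^{1/\theta}$. The probability of exactly $M+1$ points is at most $1/(M+1)!$, and it is bounded below for $M=a_*$. Hence $\mathbb P(W\le wL^d)\asymp w^{1/\theta}$.

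It remains to solve $nz^2\min(1,zm^d)^{1/\theta}\asymp1$. For $n\ge m^{2d}$, the solution is the stated rate. ∎

### Proof of Proposition 1 (Four Phases)

For $\nu\le4/9$, Theorem 3 gives $\rho\lesssim n^{-2/5}$, and $J(z)\le2N\sqrt z$ gives the reverse bound.

Let $\nu>4/9$. Then $L\asymp n^{-(1-\nu)/5}$ and $SL^4\to\infty$. For $z<L^2$, put $w=\max(z,S^{-1/2})$, so that

$$1\{W\le w\}\le F_z(W)\le\min\{1,(w/W)^2\}.$$

For fixed $m$, $J(z)\asymp n\sum_{q\le\min(2,m-1)}I_q$, with $I_q$ as in Lemma 2. Integrating out $r_0$ gives the following, where $\approx$ hides logarithmic factors:

$$I_0\asymp\frac{\sqrt z}{SL^4},\qquad I_1\asymp\int_0^L(\sqrt z\wedge r)F_z(rL)\,dr\approx\frac wL\Big(\sqrt z\wedge\frac wL\Big),$$

$$I_2\asymp\iint_{0<r_1<r_2<L}(\sqrt z\wedge r_1)F_z(r_1r_2)\,dr_1dr_2\approx w\sqrt z.$$

Solve $nz^2I_q=1$ for each term.

- The term $I_0$ gives the exponent $18(1-\nu)/25$, and this solution satisfies $z<L^2$.
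- With $w=z$, the terms $I_1$ and $I_2$ give $(7-2\nu)/20$ and $2/7$.
- With $w=S^{-1/2}$, they give at most $7(1-\nu)/10$ and $(2-\nu)/5$. These are bounded by $18(1-\nu)/25$ and by $\max\{18(1-\nu)/25,2/7\}$, respectively.

The exponent of $\rho$ is the largest one available for the given $m$, which yields the table. ∎
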